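# Leakage Certification under Shared Noise: Worst-Case Bounds for Sums of Faint, Locally Dependent Leakages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Side-channel evaluators treat the switching activity of a chip as Gaussian noise and judge a masked implementation by a few statistical moments. Worst-case bounds based on the empirical distribution need an amount of data that is exponential in the trace length. Masking proofs in the noisy leakage model need independent noise on every wire. We justify the evaluators' practice for leakages that are sums of locally dependent terms plus one Gaussian electronic noise, shared by all terms. Each term must be faint: its signal-to-noise ratio (SNR) relative to the electronic noise must be at most inverse logarithmic in the number of possible waveforms. The sum of the terms may exceed that noise by any amount. We first show that such a leakage lies between two Gaussians of nearly its own covariance, in the sense that each law is obtained from the previous one by adding independent noise, up to an exponentially small error. We then bound the Hellinger distance between two such leakages by the differences of their first cumulants and an explicit remainder. As a consequence, probing security implies statistical security for circuits of re-randomizing gadgets with bounded fan-out and faint additive leakages, however many wires share the same noise. The SNR amplified by masking is measured against the total noise, including that of the masked circuit itself. Our constants are not optimized.

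## 1 Introduction

**State-of-the-art.** A worst-case side-channel evaluation must bound the Mutual Information (MI) between a secret and a leakage of unknown distribution. Leakage certification [9] asks how much is lost when a model replaces that distribution. Bronchain, Hendrickx, Massart, Olshevsky and Standaert [4] placed the MI between the Perceived Information (PI) of any model and the expected Hypothetical Information (HI) of the empirical distribution. Their upper bound already converges slowly in two dimensions. For their 250-dimensional measurements, in which parallel S-boxes supply "algorithmic noise", they therefore used a Gaussian HI as a heuristic substitute.

Later works bound the information learnable within a model family [20] or use consistent MI estimators [6]. A bound on the true MI that remains usable for long traces needs some structure. Gaussian electronic noise alone is not enough to avoid an exponential cost for entropy estimation [14].

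Masking proofs meet a related difficulty. Proofs in the noisy leakage model [7, 21, 22] give every operation its own independent noise. In hardware, many wires contribute to the same time sample and share one noise. One can split this noise between them, but the required variance then grows linearly with the parallelism. Practitioners expect the opposite, since parallel activity is itself regarded as noise [19]. For parallel implementations, Barthe et al. [1] proved that probing security makes the low-order moments independent of the secret. This property is weaker than statistical security, and moment-based certification [8] is accordingly heuristic.

Both difficulties lead to the same question. *Can the activity of a circuit be counted as Gaussian noise in a worst-case bound, although it is discrete, its terms are dependent, and each of them may depend on the secret?*

**Contribution.** We answer positively for *local* leakages (Definition 1). These are sums of terms that each depend on a few out of many independent variables, plus Gaussian electronic noise. Each variable influences only a few terms. Let $\delta$ bound the SNR of one term relative to the electronic noise. Let $\rho\le\delta$ bound it relative to the total covariance $\Sigma$. Let $M$ be the number of waveforms from which the terms are built, and $d$ the trace length.

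First, up to a statistical distance $CMe^{-c\eta^3/\delta}$, a local leakage contains an independent Gaussian of covariance $(1-\eta)\Sigma$, and it can be completed into a Gaussian of covariance $(1+\eta)\Sigma$ (Theorem 1). If it acts as independent additive noise on an unprotected target, the Gaussian HI is therefore within a factor $1\pm\eta$ of the MI, up to an exponentially small term.

Second, and this is our main result, we remove the separation between signal and noise. Theorem 2 bounds the squared Hellinger distance between two local leakages by their cumulant differences of order less than $k$, plus

$$d^2\,C^k\,k!\,\rho^{k-2}+CMe^{-c/\delta}.$$

Third, masked circuits made of re-randomizing gadgets with bounded fan-out are local, whatever their depth. For additive wire leakages, $t$-probing security then gives a squared Hellinger distance of at most $2d^2\,2^{-t}$ between any two inputs (Theorem 3). The electronic noise needed is polynomial in $t$ and in the gadget size, and only logarithmic in the circuit size, even if all wires leak simultaneously.

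Section 4 shows that the exponent of $\rho$ is optimal, and that neither the exponential term nor locality can be dropped.

**Related works.** Theorem 1 is not a normal approximation: it applies to leakages at statistical distance almost 1 from the Gaussian of the same covariance. Central limit theorems for independent [10] or locally dependent [11] vectors have polynomial errors, which would hide the information left by a high-order masking. Edgeworth expansions under dependence [15] concern a fixed dimension. The weak stability of Cramér's decomposition theorem, surveyed in [3], is a related one-dimensional phenomenon.

Comparing Gaussian mixtures through Hermite expansions is standard [24]. That method uses only the Gaussian noise present from the start, and its bounds deteriorate with the total signal energy. Our cumulant estimate adapts the argument of Féray, Méliot and Nikeghbali [13]. Exponentials of signed measures are a classical approximation tool [5]. The step we add makes such an exponential nearly positive by borrowing a small, random part of a Gaussian covariance (Lemmas 3 and 4).

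## 2 Notations and background

**Distributions and distances.** We write $\gamma_Q$ for the centered Gaussian law of covariance $Q\succeq0$, and also for its density and for convolution by it. We put $|x|_Q^2=x^TQ^{-1}x$. The norm $\|\cdot\|_1$ is the $L^1$ norm, $\mathrm{SD}$ is half the $L^1$ distance, and $\mathrm{Hel}^2(f,g)=\int(\sqrt f-\sqrt g)^2\le\|f-g\|_1$.

**Information metrics.** The target $Y$ is uniform over $q$ values. As in [4], the PI of a model $\mathsf m$ is $\log_2q+\mathsf E\log_2\mathsf m(Y|L)$, with $L$ drawn from the device. Its HI is the same expression with $L$ drawn from the model. One always has $\mathrm{PI}\le\mathrm{MI}$.

**Local leakages.** Fix an integer $\ell\ge1$, a set $\mathcal A\subset\mathbb R^d$ of $M$ waveforms (not all zero), and a matrix $\Sigma_Z\succ0$.

**Definition 1.** *A leakage is* local *if it has the form*

$$L=F+Z,\qquad F=\sum_gF_g(B_1,B_2,\dots),$$

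*with finitely many terms and variables, where:*

- *the variables $B_i$ and the electronic noise $Z\sim\gamma_{\Sigma_Z}$ are independent;*
- *each term depends on at most $\ell$ variables, and each variable occurs in at most $\ell$ terms;*
- *each term takes its values in the convex hull of $\pm\mathcal A$.*

We put $V=\mathrm{Cov}(F)$, $\Sigma=V+\Sigma_Z$, and

$$\delta=\max_{a\in\mathcal A}|a|^2_{\Sigma_Z},\qquad \rho=\max_{a\in\mathcal A}|a|^2_{\Sigma},\qquad d_*=\dim\operatorname{span}\mathcal A\le\min(d,M).$$

The number of terms is unrestricted. Throughout, the positive constants $C$ and $c$ depend only on $\ell$.

**Cumulants.** The $j$th cumulant tensor of $L$ is $\kappa_j(L)$. It is a polynomial in the moments of order at most $j$. For a tensor, $\|\cdot\|_\Sigma$ is the Euclidean norm of its entries in coordinates where $\Sigma=I$.

**Other useful facts.** We rely on the following known results.

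• *Bernstein's inequality* [2]. If $f\in L^1(\mathbb R^d)$ and its Fourier transform vanishes outside $\{\omega:|\langle\omega,x\rangle|\le r\}$, then $\|\partial_xf\|_1\le r\|f\|_1$.

• *Harris' inequality* [18]. Two bounded decreasing functions of a Poisson point process have non-negative covariance.

• *Matrix Laplace transforms* [23]. Independent symmetric random matrices satisfy $\mathsf E\operatorname{tr}\exp\sum A_i\le\operatorname{tr}\exp\sum\log\mathsf Ee^{A_i}$. For a Poisson process of finite intensity $\mathfrak n$, conditioning on the number of points gives

$$\mathsf E\operatorname{tr}\exp\sum_\zeta A(\zeta)\le\operatorname{tr}\exp\int(e^{A}-I)\,d\mathfrak n.\tag{1}$$

• *Hellinger distance and security.* Suppose that the leakages for any two secrets satisfy $\mathrm{Hel}^2\le\alpha$. By multiplicativity of the Hellinger affinity, $n$ traces distinguish two secrets with advantage at most $\sqrt{n\alpha}$. Moreover, $D_{KL}(f\|g)\le(2+\ln q)\mathrm{Hel}^2(f,g)$ whenever $f\le qg$ [25]. By convexity, the MI is thus at most $(2+\ln q)\alpha$ nats.

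## 3 Theoretical bounds for local leakages

### 3.1 Technical lemmas

Fix $\eta\in(0,1/2]$ and set

$$\mathcal K=2\ell\cdot\mathrm{conv}(\pm\mathcal A),\qquad\Gamma=6\ell^4,\qquad\theta=\frac{\eta}{32(11\Gamma)^3},\qquad r=\frac\theta3 .$$

Let $\Omega=\{\omega:|\langle\omega,x\rangle|\le r\text{ for all }x\in\mathcal K\}$. Let $\mathcal B$ be the Banach space of real $L^1$ functions whose Fourier transform $\int e^{i\langle\omega,l\rangle}f(l)\,dl$ vanishes outside $\Omega$.

Convolution by a probability measure is a contraction of $\mathcal B$. This includes the shift $\mathsf{sh}_x$ by a vector $x$. For $x\in\mathcal K$, the operator $s_x=-\partial_x$ has symbol $i\langle\omega,x\rangle$, and its norm on $\mathcal B$ is at most $r$. All our operators are Fourier multipliers. They commute, and they coincide when their symbols agree on $\Omega$.

Consider a series

$$K(z)=\sum_{k\ge3}\int\prod_{j=1}^k\langle z,x_j\rangle\;\lambda_k(dx_1,\dots,dx_k),$$

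where $\lambda_k$ is a real signed measure on $\mathcal K^k$. We call it *dominated with matrix $V$* if there is a finite measure $\nu$ on $\mathcal K$, with $\int xx^Td\nu=V$, such that for every $k$ the sum of the $k$ marginals of $|\lambda_k|$ is at most $\Gamma^k\nu$.

In this case $-K$ is dominated with the same matrix. A convex combination of dominated series is dominated with the same combination of their matrices. Since $\Gamma r\le1/2$, substituting $s_x$ for $\langle z,x\rangle$ defines a bounded operator $K(s)$ on $\mathcal B$.

**Lemma 1.** *For $F$ as in Definition 1, there is a dominated series $K$ with matrix $V=\mathrm{Cov}(F)$ such that $\kappa_k(F)/k!=\int x_1\otimes\dots\otimes x_k\,d\lambda_k$ for all $k\ge3$. On $\mathcal B$, convolution by the law of $F$ equals $\mathsf{sh}_{\mathsf EF}\,\gamma_V\,e^{K(s)}$.*

*Proof.* Write $F-\mathsf EF=\sum_iX_i$, with $X_i=\mathsf E[F|B_{\le i}]-\mathsf E[F|B_{<i}]$. Only the terms containing $B_i$ contribute to $X_i$. Hence $X_i\in\mathcal K$, and $X_i$ depends on at most $\ell^2$ variables. Call $i$ and $i'$ adjacent if they are equal or if these sets of variables meet. Each index is adjacent to at most $\ell^4$ indices. Let $\nu$ be the sum of the laws of the $X_i$. Martingale differences are uncorrelated, so $\int xx^Td\nu=V$.

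We now follow [13]. Fix $(i_1,\dots,i_k)$, and let $\mathsf H$ be the graph on $\{1,\dots,k\}$ induced by adjacency. For a partition $\mathcal P$ of this set, let $\mu_{\mathcal P}$ be the product, over its blocks $S$, of the joint laws of $(X_{i_j})_{j\in S}$. The joint cumulant of $X_{i_1},\dots,X_{i_k}$ is the integral of $x_1\otimes\dots\otimes x_k$ against

$$\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\;\mu_{\mathcal P}.$$

Splitting a block into its connected components leaves $\mu_{\mathcal P}$ unchanged. The sum therefore equals $\sum a(\mathsf H/\mathcal P)\mu_{\mathcal P}$, taken over partitions into connected blocks. Here $\mathsf H/\mathcal P$ is the loopless quotient multigraph, and $a(\mathsf G)$ is the sum of $(-1)^{n-1}(n-1)!$ over the partitions of $\mathsf G$ into independent sets, $n$ being the number of sets.

The number $a(\mathsf G)$ is the linear coefficient of the chromatic polynomial. By deletion and contraction, $|a(\mathsf G)|$ is at most the number $\mathrm{ST}(\mathsf G)$ of spanning trees. A spanning tree of $\mathsf H/\mathcal P$ extends to one of $\mathsf H$, and marking its edges within this extension determines $\mathcal P$. Hence $\sum_{\mathcal P}|a(\mathsf H/\mathcal P)|\le2^{k-1}\mathrm{ST}(\mathsf H)$.

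Define $\lambda_k$ by summing these signed measures over all tuples and dividing by $k!$. There are $k^{k-2}$ trees on $k$ points. Once one index is fixed, each tree is contained in $\mathsf H$ for at most $\ell^{4(k-1)}$ tuples. The marginals of $|\lambda_k|$ thus sum to at most $(2k\ell^4)^{k-1}\nu/k!\le\Gamma^k\nu$.

Finally, $\mathsf Ee^{\langle z,F\rangle}=\exp(\langle z,\mathsf EF\rangle+z^TVz/2+K(z))$ near $0$. Analytic continuation along complex lines extends this identity to $z\in i\Omega$. □

**Lemma 2.** *There is a non-negative $\varphi\in\mathcal B$ with $\|\varphi\|_1\le1$ and*

$$\|\varphi-\gamma_{\Sigma_Z/2}\|_1\le p':=2\sqrt{2M}\,e^{-r^2/(32\ell^2\delta)}.$$

*Proof.* Write $\gamma_{\Sigma_Z/2}=g^2$ with $g>0$. After normalization, $|\hat g|^2$ is the Gaussian density of covariance $\Sigma_Z^{-1}/2$. Under this density, $\langle\omega,2\ell a\rangle$ has variance at most $2\ell^2\delta$ for each $a\in\mathcal A$. Its mass outside $\Omega/2$ is therefore at most $2Me^{-r^2/(16\ell^2\delta)}$.

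Let $\tilde g$ be the $L^2$ projection of $g$ on the frequencies in $\Omega/2$, and put $\varphi=\tilde g^2$. Since $\Omega$ is symmetric and convex, $\tilde g$ is real and $\varphi\in\mathcal B$. We conclude with $\|g^2-\tilde g^2\|_1\le2\|g-\tilde g\|_2$. □

The next lemma gives a random shift whose average effect is exactly cancelled by a random loss of variance. A bounded reweighting of this pair produces a derivative.

**Lemma 3.** *There are real random variables $(w,\tau,\chi)$ with $\tau\ge1$, $|w|\le\tau$, $|\chi|\le2$ and $\mathsf Ee^{\tau/2}\le2e$, such that for all complex $v$ with $|v|\le1/3$:*

$$\mathsf E\big[e^{wv-\tau v^2/2}\big]=1,\qquad\mathsf E\big[\chi\,e^{wv-\tau v^2/2}\big]=v.$$

*Proof.* Let $U$ be a standard Gaussian, with sign $\sigma$ and modulus $a$. Given $U$, let $\xi>0$ have the inverse Gaussian density $a(2\pi\xi^3)^{-1/2}e^{-(a-\xi)^2/(2\xi)}$. Its Laplace transform is

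$$\mathsf E[e^{y\xi}|U]=e^{a(1-\sqrt{1-2y})},\qquad y\le1/2.$$

Put $w=\sigma\xi$, $\tau=1+\xi$ and $\chi=\mathsf E[U|w]$. Taking $y=1/2$ gives $\mathsf Ee^{\tau/2}=e^{1/2}\mathsf Ee^{|U|}\le2e$.

For real $|v|<1$, taking $y=\sigma v-v^2/2$ gives $\mathsf E[e^{wv-\tau v^2/2}|U]=e^{Uv-v^2/2}$, from which both identities follow. They extend to complex $v$, because the exponential is bounded by $e^{\tau/2}$ for $|v|\le0.4$.

Given $w$, the density of $a$ is proportional to $ae^{a-\beta a^2/2}$, with $\beta=1+1/\xi\ge1$. Let $m_1,m_2$ be its first two moments. Integration by parts gives $\beta m_2=2+m_1$. Hence $m_1^2\le2+m_1$, and $|\chi|=m_1\le2$. □

**Lemma 4.** *Let $K$ be dominated with matrix $V$, and let $\Sigma=V+\Sigma_Z$. Suppose that $p:=Me^{-\eta\theta^2/(32\ell^2\delta)}\le1/4$. Then, in operator norm on $\mathcal B$, the operator $\gamma_{\eta\Sigma}\,e^{K(s)}$ is within $4p$ of convolution by a probability measure.*

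*Proof. Step 1: a positive representation.* A *point* $\zeta$ consists of an integer $k\ge3$, a tuple $x\in\mathcal K^k$ and $k$ triples $(w_j,\tau_j,\chi_j)$. Let $\mathsf P$ be the law of the triple in Lemma 3, and let $\sigma_k=d\lambda_k/d|\lambda_k|\in\{\pm1\}$. Define a measure on points by

$$d\mathfrak n=(2\theta)^k\Big(1+\sigma_k(x)\prod_j\frac{\chi_j}2\Big)\,d|\lambda_k|\;d\mathsf P^{\otimes k}.$$

It is non-negative because $|\chi_j|\le2$. Each point has a shift, a covariance loss and a weight:

$$W(\zeta)=\frac1\theta\sum_jw_jx_j,\qquad\Lambda(\zeta)=\frac1{\theta^2}\sum_j\tau_jx_jx_j^T,\qquad\tau(\zeta)=\sum_j\tau_j.$$

Since $4e<11$ and $11\theta\Gamma\le1/2$, domination gives $\int e^{\tau/2}d\mathfrak n<\infty$ and

$$\int e^{\tau/2}\sum_jx_jx_j^T\,d\mathfrak n\preceq\sum_{k\ge3}2(11\theta\Gamma)^kV\preceq4(11\theta\Gamma)^3V=\frac{\theta^2}8\,\eta V.\tag{2}$$

For $z\in i\Omega$, apply Lemma 3 to each $v_j=\langle z,x_j\rangle/\theta$. Using also $\mathsf E\chi=0$, we obtain

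$$\int\big(e^{\langle z,W\rangle-z^T\Lambda z/2}-1\big)\,d\mathfrak n=K(z).$$

Let $\Xi$ be a Poisson process of intensity $\mathfrak n$, and extend $W,\Lambda,\tau$ additively to configurations of points. Put $Q=\eta\Sigma$. By the exponential formula for Poisson processes, the symbol of $\gamma_Qe^{K(s)}$ on $\Omega$ is

$$\mathsf E\exp\Big(i\langle\omega,W(\Xi)\rangle-\tfrac12\,\omega^T\big(Q-\Lambda(\Xi)\big)\omega\Big).\tag{3}$$

Let $O_\Xi$ be the operator whose symbol appears inside this expectation. Call $\Xi$ *good* if $\Lambda(\Xi)\preceq Q$. For a good configuration, $O_\Xi$ is convolution by a Gaussian law.

In general, let $D(\Xi)$ be the least total weight of a set of points whose deletion makes $\Xi$ good. Then $O_\Xi$ is a Gaussian convolution multiplied by the factors $\exp(-\tau_js_{x_j}^2/(2\theta^2))$ of the deleted points. Hence

$$\|O_\Xi\|\le e^{Dr^2/(2\theta^2)}\le e^{D/4}.\tag{4}$$

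This bound is integrable since $D\le\tau(\Xi)$. So (3) gives $\gamma_Qe^{K(s)}f=\mathsf E[O_\Xi f]$ for every $f\in\mathcal B$.

*Step 2: bad configurations are rare, even after tilting.* Let $\Pr'$ and $\mathsf E'$ refer to the Poisson process of intensity $e^{\tau/4}\mathfrak n$. Its density with respect to the original process is proportional to $e^{\tau(\Xi)/4}$.

Choose coordinates in which $Q=I$, and restrict all matrices to the span of $\mathcal K$, whose dimension is at most $M$. In these coordinates, $|x|^2\le\beta:=4\ell^2\delta/\eta$ on $\mathcal K$. Put $\alpha=\theta^2/(4\beta)$. Then $0\preceq\alpha\Lambda(\zeta)\preceq(\tau(\zeta)/4)I$, so by convexity of the exponential,

$$e^{\alpha\Lambda(\zeta)}-I\preceq\frac{e^{\tau/4}-1}{\tau/4}\,\alpha\Lambda(\zeta)\preceq\frac{e^{\tau/4}}\beta\sum_jx_jx_j^T.$$

By (2) and $\eta V\preceq I$, the integral of this matrix against $e^{\tau/4}\mathfrak n$ is at most $(\alpha/2)I$. Equation (1) and Markov's inequality give $\Pr'(\text{bad})\le Me^{-\alpha/2}=p$.

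*Step 3: bad configurations contribute little.* The quantity $\tau(\Xi)-D(\Xi)$ is the largest weight of a good subconfiguration. It can only increase when a point is added. Thus $f=e^{(D-\tau(\Xi))/4}$ is bounded and decreasing, as is the indicator of being good. Harris' inequality gives $\mathsf E'[f\mathbf 1_{\rm good}]\ge(1-p)\mathsf E'f$. In terms of the original process, this reads

$$\Pr(\text{good})\ge(1-p)\,\mathsf Ee^{D/4}.$$

Since $D=0$ on good configurations, it follows that $\mathsf E[e^{D/4}\mathbf 1_{\rm bad}]\le p/(1-p)\le2p$.

Replace $O_\Xi$ by the identity on bad configurations. The average becomes convolution by a probability measure. By (4), it changes by at most $4p$ in norm. □

### 3.2 Bound from the Gaussian HI

**Theorem 1.** *Let $P$ be the law of a local leakage with covariance $\Sigma$, and let $0<\eta\le1/2$. There are probability measures $R$ and $R'$ such that*

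$$\mathrm{SD}\big(P,\ \gamma_{(1-\eta)\Sigma}*R\big)\le\varepsilon,\qquad\mathrm{SD}\big(P*R',\ \gamma_{(1+\eta)\Sigma}\big)\le\varepsilon,$$

*where $\varepsilon=CMe^{-c\eta^3/\delta}$.*

*Proof.* Choose the constants so that $\varepsilon\ge4p+2p'$. We may assume $p\le1/4$, and also $\mathsf EF=0$ after shifting $R$ and $R'$. Take $K$ from Lemma 1. Let $R$ and $R'$ be given by Lemma 4 for $K$ and $-K$ respectively.

By Lemmas 1 and 2, $P$ is within $p'$ in $L^1$ of

$$\mathrm{law}(F)*\gamma_{\Sigma_Z/2}*\varphi=\gamma_{(1-\eta)\Sigma-\Sigma_Z/2}\,\big(\gamma_{\eta\Sigma}e^{K(s)}\big)\,\varphi.$$

The first covariance on the right is positive semidefinite because $\eta\le1/2$. Replacing the bracket by $R$ costs $4p$, and replacing $\varphi$ by $\gamma_{\Sigma_Z/2}$ then costs $p'$. This proves the first bound.

In the same way, $P*R'$ is within $p'+4p$ of

$$\mathrm{law}(F)*\gamma_{\Sigma_Z/2}*\big(\gamma_{\eta\Sigma}e^{-K(s)}\varphi\big)=\gamma_{(1+\eta)\Sigma-\Sigma_Z/2}*\varphi,$$

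which is within $p'$ of $\gamma_{(1+\eta)\Sigma}$. □

Consider now a trace $L=T+N$. The target signal $T$ depends arbitrarily on $Y$ and on masks. The noise $N$ is a centered local leakage of covariance $\Sigma$, independent of $(Y,T)$. Let $\mathrm{gHI}(u)$ be the HI of the model that keeps $T$ and replaces $N$ by $\gamma_{u\Sigma}$. Let $\mathsf h$ denote the binary entropy.

**Corollary 1.** *Assume $\varepsilon\le1/2$, and put $\varepsilon'=\mathsf h(\varepsilon)+\varepsilon\log_2q$. Then*

$$\mathrm{gHI}(1+\eta)-\varepsilon'\le\mathrm{MI}(Y;L)\le\mathrm{gHI}(1-\eta)+\varepsilon'.$$

*If $T$ is a function of $Y$, so that the model is the usual Gaussian template with exact means and covariance, then*

$$\frac{\mathrm{gHI}(1)}{1+\eta}-\varepsilon'\le\mathrm{MI}(Y;L)\le\frac{\mathrm{gHI}(1)}{1-\eta}+\varepsilon'.$$

*Proof.* Two noises at distance at most $\varepsilon$ can be coupled, independently of $(Y,T)$, so that they differ with probability at most $\varepsilon$. Let $L$ and $L'$ be the resulting traces. Conditioning on whether they differ gives $\mathrm{MI}(Y;L|L')\le\varepsilon'$, and symmetrically. So their MIs differ by at most $\varepsilon'$. Adding independent noise cannot increase the MI, and the first claim follows from Theorem 1.

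The MI between the input and the output of a Gaussian channel is concave in the SNR and vanishes at zero [16]. This gives the second claim. □

### 3.3 Bound from the moments

In a masked circuit, the wires that make the noise also carry the secret, so Corollary 1 does not apply. We instead interpolate between the cumulants of two leakages. The intermediate series need not come from a probability distribution, which is why Lemma 4 was stated for all dominated series.

**Theorem 2.** *Let $L_0,L_1$ be local leakages with the same $\ell$, $\mathcal A$ and $\Sigma_Z$. Their variables and terms may differ. Let $\Sigma$ and $\rho$ refer to $L_0$, and put $\Delta_j=\kappa_j(L_1)-\kappa_j(L_0)$. For every $k\ge3$,*

$$\mathrm{Hel}^2(L_0,L_1)\le96\sum_{j=1}^{k-1}\frac{8^j}{j!}\|\Delta_j\|_\Sigma^2\;+\;d_*^2\,C^k\,k!\,\rho^{k-2}\;+\;CMe^{-c/\delta}.$$

*Proof.* Take $\eta=1/4$ and $J=\lfloor1/(64\Gamma^2\ell^2\delta)\rfloor$. We may assume $p\le1/4$, $J\ge2$ and $\|\Delta_2\|_\Sigma\le1/2$. Otherwise, for suitable constants, the right-hand side is at least 2.

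*Step 1: interpolation.* For $y\in\{0,1\}$, let $m_y$, $V_y$ and $K_y$ be the mean, matrix and series associated with $L_y$ by Lemma 1. Let $\lambda_j^y$ be the measures of $K_y$. Interpolate linearly to define $m_u,V_u,K_u$ for $u\in[0,1]$, and put $\Sigma_u=V_u+\Sigma_Z$. Then $\frac12\Sigma\preceq\Sigma_u\preceq\frac32\Sigma$. Define

$$f_u=\mathsf{sh}_{m_u}\,\gamma_{V_u+\Sigma_Z/2}\,e^{K_u(s)}\varphi.$$

The endpoints $f_0,f_1$ are non-negative and lie within $p'$ of the densities of $L_0,L_1$.

The vectors $m_u$ and the ranges of the $V_u$ lie in the span of $\mathcal A$. Thus $\mathsf{sh}_{m_u}\gamma_{V_u}e^{K_u(s)}$ is the exponential of a bounded operator that is affine in $u$. Differentiating in $\mathcal B$ gives

$$f_u'=\sum_{j\ge1}\frac{\Delta_j[-\nabla]}{j!}\,f_u,$$

where $\Delta_j[-\nabla]$ is the differential operator with coefficient tensor $\Delta_j$.

Write $\gamma=\gamma_{\Sigma/8}$. The matrix $Q_u=(3V_u+\Sigma_Z)/4-\Sigma/8$ is positive semidefinite, so

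$$f_u=\gamma*\mu_u,\qquad\mu_u=\mathsf{sh}_{m_u}\,\gamma_{Q_u}\big(\gamma_{\Sigma_u/4}e^{K_u(s)}\big)\varphi\in\mathcal B.$$

By Lemma 4, $\mu_u$ is within $4p$ of a non-negative function of mass at most 1. Therefore

$$\|\mu_u\|_1\le2,\qquad\int(|\mu_u|-\mu_u)\le8p.\tag{5}$$

*Step 2: the derivative.* Define a polynomial $h$ by $h\gamma=\sum_{j\le J}\Delta_j[-\nabla]\gamma/j!$. By orthogonality of the Hermite polynomials,

$$I:=\int h^2\gamma=\sum_{j\le J}\frac{8^j}{j!}\|\Delta_j\|^2_\Sigma.\tag{6}$$

We have $f'_u=(h\gamma)*\mu_u+e_u$, where $e_u$ collects the orders $j>J$. For $j\ge3$, domination gives

$$\int|x_1|_\Sigma|x_2|_\Sigma\;d\big(|\lambda^0_j|+|\lambda^1_j|\big)\le\tfrac12\Gamma^j\operatorname{tr}\big(\Sigma^{-1}(V_0+V_1)\big)\le2d_*\Gamma^j.\tag{7}$$

In each term of $e_u$, let two derivatives act on $\gamma$ and the others on $\mu_u$. The Hermite identity used in (6), with Cauchy–Schwarz, gives $\|\partial_{x_1}\partial_{x_2}\gamma\|_1\le12|x_1|_\Sigma|x_2|_\Sigma$. Each remaining derivative costs a factor $r$. By (5) and (7),

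$$\|e_u\|_1\le48d_*\sum_{j>J}\Gamma^jr^{j-2}\le192\,M\,\Gamma^2\,2^{-J}.\tag{8}$$

*Step 3: from the derivative to the distance.* Define three non-negative functions on $\mathbb R^d$:

$$A=\int_0^1|f_u'|\,du,\qquad G=\int_0^1(h^2\gamma)*|\mu_u|\,du,\qquad E=\int_0^1\gamma*(|\mu_u|-\mu_u)\,du.$$

Put also $\bar e=\int_0^1|e_u|\,du$. Almost everywhere, $\int_0^1\gamma*|\mu_u|\,du=\int_0^1f_u\,du+E\le f_0+A+E$. Cauchy–Schwarz then yields

$$A\le\sqrt{G\,(f_0+A+E)}+\bar e\le\sqrt{Gf_0}+\tfrac12(G+A+E)+\bar e.$$

Hence $A\le2\sqrt{Gf_0}+G+E+2\bar e$. So at each point, either $A\le4\sqrt{Gf_0}$ or $A\le2(G+E+2\bar e)$.

Since $|f_1-f_0|\le A$, we have $(\sqrt{f_1}-\sqrt{f_0})^2\le\min(A,A^2/f_0)$. In both cases this is at most $16G+2E+4\bar e$. We integrate and use (5) and (8):

$$\mathrm{Hel}^2(f_0,f_1)\le32I+16p+768M\Gamma^22^{-J}.$$

The triangle inequality gives

$$\mathrm{Hel}^2(L_0,L_1)\le3\,\mathrm{Hel}^2(f_0,f_1)+6p'\le96I+CMe^{-c/\delta}.$$

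*Step 4: the orders from $k$ to $J$.* For $j\ge3$, Lemma 1 and (7) give $\|\Delta_j\|_\Sigma/j!\le2d_*\Gamma^j(2\ell\sqrt\rho)^{j-2}$. The $j$th term of (6) is therefore at most

$$a_j=4d_*^2\,(8\Gamma^2)^j\,j!\,(4\ell^2\rho)^{j-2}.$$

For $j<J$, the ratio $a_{j+1}/a_j=32(j+1)\Gamma^2\ell^2\rho$ is at most $1/2$, because $\rho\le\delta$. The terms with $k\le j\le J$, if there are any, thus sum to at most $2a_k$. □

We now apply this bound to masking. Consider a masked circuit $\mathcal C$ over a finite field $\mathbb F$, with $|\mathcal C|$ wires, whose inputs are freshly and uniformly shared. We make three assumptions.

1. *Structure.* Each gadget implements a deterministic operation, has at most $m$ wires, and has at most two input sharings and one output sharing. Each sharing feeds at most two gadgets. Gadgets are re-randomizing [12]: for any input sharings, their own fresh randomness makes the output a uniform sharing of the result. The multiplication of [17] has this property, as does a linear gadget followed by a refresh.
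2. *Probing security.* For some $t\ge2$, the joint law of any $t$ wires does not depend on the unmasked inputs.
3. *Additive leakage.* The trace is $L=\sum_i\psi_i(v_i)+Z$. Here $v_i$ is the value of wire $i$, the functions $\psi_i:\mathbb F\to\mathbb R^d$ are arbitrary, and $Z\sim\gamma_{\Sigma_Z}$ is independent of the wires.

By the last two assumptions, $\Sigma=\mathrm{Cov}(L)$ does not depend on the inputs. Put $\delta_w=\max_{i,v}|\psi_i(v)|^2_{\Sigma_Z}$ and $\rho_w=\max_{i,v}|\psi_i(v)|^2_\Sigma$.

**Theorem 3.** *Under these assumptions, the leakages for any two unmasked inputs satisfy*

$$\mathrm{Hel}^2\le d^2\,C^t\,(t+1)!\,(m^2\rho_w)^{t-1}+C\,|\mathbb F|\,|\mathcal C|\,e^{-c/(m^2\delta_w)},$$

*with absolute constants. In particular, there is an absolute constant $c'>0$ such that*

$$m^2\delta_w\le\frac{c'}{t+\ln(|\mathbb F||\mathcal C|)}\quad\Longrightarrow\quad\mathrm{Hel}^2\le2d^2\,2^{-t}.$$

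*Proof.* Fix the unmasked inputs, and hence all unmasked intermediate values. Taken in topological order, each sharing between gadgets is uniform given the earlier ones. These sharings are therefore independent.

Given all these sharings, the internal wires of different gadgets are independent, and their law in one gadget depends only on its incident sharings. The wires of a gadget can thus be written as a function of at most three sharings and one further independent variable.

Assign each wire to one gadget containing it, and let $F_g$ be the total leakage of the wires assigned to $g$. The leakage is then local with $\ell=4$ and $\mathcal A=\{m\psi_i(v)\}$. We have $M\le|\mathbb F||\mathcal C|$, $\delta=m^2\delta_w$ and $\rho=m^2\rho_w$.

As observed in [1], a moment of order at most $t$ expands into expectations that each involve at most $t$ wires. Hence $\Delta_1=\dots=\Delta_t=0$, and Theorem 2 with $k=t+1$ gives the first bound. For the second, use $\rho_w\le\delta_w$ and $(t+1)!\le2(t+1)^{t-1}$. If $c'$ is small enough, the two terms are at most $d^22^{-t}$ and $2^{-t}$. □

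### 3.4 Discussion and application of the results

First, Theorem 3 places no condition on how the waveforms overlap. Suppose that $b$ wires leak with equal amplitude in one sample. Splitting $Z$ between them gives each an SNR of order $b\,\delta_w$. Theorem 3 instead amplifies $\rho_w$, which is at most $\delta_w$, and is $O(1/b)$ if these wires are uncorrelated and balanced. When wires do have separate noises, the proofs of [7, 21] need less noise and cover more general leakages.

Second, some glitches and couplings are covered. If each leakage summand depends on up to $e$ wires of one gadget, the leakage remains local and the moments agree up to order $\lfloor t/e\rfloor$. If a physical defect makes a low-order cumulant depend on the secret, the first sum in Theorem 2 bounds its effect.

Third, Theorem 2 gives a quantitative form of moment-based certification [8]. The evaluator needs bounds on $\ell$, $M$, $\delta$ and $\rho$, together with the cumulants of order less than $k$. For fixed $k$ these have $O(d^{k-1})$ entries, whereas a histogram has exponentially many. The facts of Section 2 convert the result into bounds on the MI and on the advantage of any attack.

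Finally, locality, additivity and faintness are assumptions on the device, which our results do not test. The constants produced by the proofs are large. We do not claim numerically useful bounds for the FPGA measurements of [4].

## 4 Analytical confirmation

We examine the bounds on explicit examples, using the Cauchy–Schwarz inequality

$$\big(\mathsf Eg(L_0)-\mathsf Eg(L_1)\big)^2\le2\,\mathrm{Hel}^2(L_0,L_1)\,\big(\mathsf Eg(L_0)^2+\mathsf Eg(L_1)^2\big).\tag{9}$$

### 4.1 Parallel sharings

Fix $k\ge3$ and an odd integer $b$. Let the $S_{ij}$ be independent Boolean sharings of a bit $Y$, each with $k$ shares. With $\mathsf{HW}$ the Hamming weight and $\Sigma_Z=I$, let the $j$th sample of the trace be

$$L(j)=a\sum_{i=1}^b\mathsf{HW}(S_{ij})+Z(j),\qquad j=1,\dots,d.$$

Here $\ell=1$, $M=d$, $\delta=k^2a^2$, $\Sigma=(1+bka^2/4)I$ and $\rho\le4k/b$. The moments of order less than $k$ do not depend on $Y$.

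**The exponent of $\rho$ is optimal.** Take $d=1$, $a^2=b^{-1/2}$ and $b\to\infty$. The exponential term of Theorem 2 is then smaller than any power of $\rho$. The $k$th central moments for $Y=0$ and $Y=1$ differ by $2b\,k!\,(a/2)^k$, and the standardized moments of order $2k$ stay bounded. Apply (9) to the $k$th power of the standardized trace. It shows that $\mathrm{Hel}^2$ is at least of order $b^{2-k}$, which is the order of $\rho^{k-2}$.

**The exponential term is necessary.** As is well known, the parity of the Hamming weight of a Boolean sharing reveals the secret. Here $\cos(\pi L(j)/a)$ has mean $(-1)^Ye^{-\pi^2k^2/(2\delta)}$. By (9),

$$\mathrm{Hel}^2\ge e^{-\pi^2k^2/\delta}$$

for every $b$, whereas the other terms of Theorem 2 vanish as $b\to\infty$.

If $d\ge100e^{\pi^2k^2/\delta}$, Chebyshev's inequality shows that the average of these cosines reveals $Y$ from one trace with probability at least $0.99$. For fixed $k$, the requirement $\delta=O(1/\log M)$ is therefore optimal up to a constant.

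### 4.2 Locality and non-Gaussianity

**Locality is necessary.** Take a single sharing with $k$ shares, and copy each share on $b$ wires that leak in the same sample. The wires remain $(k-1)$-probing secure and individually as faint as before. Yet the trace is $ab\cdot\mathsf{HW}(S)+Z$, which reveals $Y$ as $b\to\infty$.

**The leakage need not be close to Gaussian.** Take $d=b^3$ independent samples. Let each be a standard Gaussian plus $b$ independent uniform signs of amplitude $b^{-1/2}$. Its fourth moment is $12-2/b$, against $12$ for a Gaussian of equal variance. The average of the $d$ fourth powers has variance $O(b^{-3})$ under both laws. The statistical distance to $\gamma_\Sigma$ is therefore $1-O(1/b)$. Theorem 1 nevertheless holds with $\varepsilon=Cb^3e^{-c\eta^3b}$.

## 5 Conclusions

For additive leakages made of faint, locally dependent terms, the activity of a circuit can be counted as Gaussian noise in worst-case bounds. The electronic noise only has to blur each term separately. Under these assumptions, the Gaussian HI bounds the MI of a target that is independent of the noise, low-order moments bound the distance between secrets, and masking remains secure when all wires share one noise.

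Two problems remain open. The first is to obtain constants small enough for concrete evaluations. The second is to treat terms that stand above the electronic noise. By Section 4.1, this requires an assumption that excludes arithmetic structure in the waveforms.
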